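# Limit load functions realizable by gravity-loaded Mohr–Coulomb slopes with variable cohesion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit load and shear strength reduction methods are linked by the function $\ell$ that assigns to a reduction factor $\lambda$ the limit load of the reduced material. We determine which functions $\ell$ occur for a fixed two- or three-dimensional slope under gravity. The material is associated Mohr–Coulomb with constant weight and friction angle, and only the cohesion varies in space. We consider a range $\lambda\ge\lambda_0$ on which the reduced friction angle is smaller than the inclination of a planar part of the face. On this range, bounded nonnegative cohesions produce exactly the nonnegative, nonincreasing, left-continuous functions for which $\lambda\ell(\lambda)$ is bounded. Each of them is produced by a Hölder continuous cohesion that vanishes at a single point. A positive continuous cohesion makes $\ell$ continuous, but any finite list of strictly decreasing positive values can still be prescribed, also in sufficiently fine finite element models. Consequently, over this class of heterogeneous slopes, no deterministic method that uses only values of $\ell$ finds the strength reduction factor of safety with a smaller worst-case error than bisection.

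**Key words.** limit analysis, shear strength reduction, Mohr–Coulomb plasticity, realizability, factor of safety

**MSC codes.** 74C05, 90C31, 90C25, 74S05

## 1. Introduction

Two numbers are commonly used to say how safe a slope is. The *limit load* (LL) method multiplies gravity by a factor $t$ and looks for its critical value $t^*$. The *shear strength reduction* (SSR) method divides the cohesion $c$ and the friction coefficient $\tan\phi$ by a factor $\lambda$ and looks for its critical value $\lambda^*$.

*Limit analysis* (LA) connects the two. If $\ell(\lambda)$ is the limit load of the reduced material, then $t^*=\ell(1)$, and $\lambda^*$ is the point where $\ell$ crosses the level one. Iterative LA computes $\lambda^*$ by evaluating $\ell$ at trial values of $\lambda$, see [6].

Little is known about $\ell$ in general. Sysala, Hrubešová, Michalec and Tschuchnigg [10, Section 5] proved that it is nonincreasing. They also stated the expectation that it is continuous, which leads to the equation $\ell(\lambda^*)=1$. Sysala, Béreš, Bérešová, Haslinger, Kružík and Luber [8, Section 5.3] derived continuity and strict decrease in an abstract finite-dimensional framework for elasto-plastic (EP) problems. Their hypotheses include conditions on how coercivity changes with $\lambda$, and they point out that such conditions rest on numerical observations. The two factors of safety (FoS) have been compared numerically for particular slopes, see [7]. In the example of [8], $t^*\approx2.11$ and $\lambda^*\approx1.20$.

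In the abstract framework, any positive profile of $\ell$ can be obtained by multiplying one fixed operator by a function of $\lambda$. This says nothing about slopes, where both the reduction rule and the load are prescribed. For slopes one could hope for convexity of $\ell$, for a minimal rate of decrease, or for the inequality $\lambda^*\le t^*$ when $t^*>1$. We show that all of these fail once the cohesion may vary in space. The geometry, the weight and the friction angle stay fixed, and the reduced friction angle is assumed to be smaller than the inclination of a planar part of the face.

First, we characterize the possible functions $\ell$ (Theorem 4.2). For bounded nonnegative cohesions, the only restrictions on a nonnegative function are monotonicity, left-continuity and boundedness of $\lambda\ell(\lambda)$. Plateaus and finite jumps occur even for cohesions that are smooth and positive away from one point.

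Second, we treat positive continuous cohesions. Then $\ell$ is continuous without further hypotheses (Theorem 5.1). Its values at finitely many points can nevertheless be any strictly decreasing positive numbers, and the same holds after a sufficiently fine finite element discretization (Theorem 5.2).

Third, we derive consequences for the FoS. If the face is steeper than the unreduced friction angle, the attainable pairs $(t^*,\lambda^*)$ are dense in $(1,\infty)^2$. Moreover, bisection is worst-case optimal for iterative LA.

We know of no earlier characterization of this kind. The question is modelled on realizability problems for composites [4]. The construction combines classical mechanical ideas: conical failure mechanisms [1], thin reinforcement that resists stretching but not bending [2], and the kinematics of flexural toppling [3]. The adversary argument for bisection is also classical [5]. What has to be proved here is that slopes can produce the adversary's answers.

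Section 2 fixes the model and contains two auxiliary results. Section 3 gives the local construction on which the paper rests. The characterization is proved in Section 4. Positive cohesions, finite elements and the consequences for the FoS are the subject of Section 5, and Section 6 concludes.

## 2. Slope model and key assumptions

Let $d\in\{2,3\}$, where $d=2$ means plane strain, and let $e_d$ be the upward unit vector. The slope is
$$\Omega=\{x=(x',x_d)\ |\ x'\in Q,\ 0<x_d<g(x')\}.$$
The following assumptions are in force throughout.

- $(\mathcal G_1)$ *$Q$ is a bounded open interval or rectangle, and $g$ is Lipschitz continuous and positive on $\overline Q$. The friction angle $\phi\in(0,\pi/2)$ and the specific weight $\gamma>0$ are constants.*
- $(\mathcal G_2)$ *$g$ is affine near some $x_0'\in Q$, with $|\nabla g|=\tan\theta$ and $\theta\in(0,\pi/2)$. The reduction factor ranges over $[\lambda_0,\infty)$, where $\lambda_0>\tan\phi/\tan\theta$.*

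We write $x_0=(x_0',g(x_0'))$. A *cohesion* is any nonnegative function $c\in L^\infty(\Omega)$.

The boundary conditions are those of [8, Section 6]. Thus $V$ consists of the fields $v\in H^1(\Omega;\mathbb R^d)$ that vanish on the bottom and have zero normal component on the vertical faces. Let $\varepsilon(v)$ be the symmetric gradient and $z(x)=g(x')-x_d$ the depth. Integration by parts in $x_d$ gives two forms of the work of gravity:
$$b(v)=-\gamma\int_\Omega v_d\,dx=-\gamma\int_\Omega z\,\varepsilon_{dd}(v)\,dx.\tag{2.1}$$

The reduced parameters are $c/\lambda$ and $\phi_\lambda=\arctan(\lambda^{-1}\tan\phi)$. Set
$$s_\lambda=\sin\phi_\lambda,\qquad H=c\cot\phi.$$
The reduction leaves $H$ unchanged. The function $\lambda\mapsto s_\lambda$ is continuous and strictly decreasing, and $s_{\lambda_0}<\sin\theta$. The product $\lambda s_\lambda$ lies between two positive constants on $[\lambda_0,\infty)$.

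The Mohr–Coulomb set of admissible stresses is
$$\begin{aligned}M_\lambda(x)&=\{\sigma\ |\ (1+s_\lambda)\sigma_{\max}-(1-s_\lambda)\sigma_{\min}\le2s_\lambda H(x)\}\\&=\{(H(x)-p)I+s_\lambda pT\ |\ p\ge0,\ \|T\|\le1\},\end{aligned}$$
where all matrices are symmetric and $\|\cdot\|$ is the spectral norm. To pass from the first form to the second, take $p=H-(\sigma_{\max}+\sigma_{\min})/2$.

For a symmetric matrix $E$, let $|E|_1$ be the sum of the absolute values of its eigenvalues, and put
$$q_s(E)=\max\{s|E|_1-\operatorname{tr}E,\,0\},\qquad 0\le s<1.$$
This function is sublinear in $E$ and nondecreasing in $s$. The second form of $M_\lambda(x)$ gives
$$\sup_{\sigma\in M_\lambda(x)}\sigma:E=\begin{cases}H(x)\operatorname{tr}E,&q_{s_\lambda}(E)=0,\\+\infty,&\text{otherwise.}\end{cases}\tag{2.2}$$
The LA problem therefore reads
$$\ell_c(\lambda)=\inf_{\substack{v\in\mathcal C_\lambda\\ b(v)=1}}\mathcal D(v),\qquad \mathcal D(v)=\int_\Omega H\operatorname{div}v\,dx,\tag{2.3}$$
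where $\mathcal C_\lambda=\{v\in V\ |\ q_{s_\lambda}(\varepsilon(v))=0\text{ a.e.}\}$.

We say that a load factor $t\ge0$ is *carried at $\lambda$* if there is a bounded measurable stress field with $\sigma(x)\in M_\lambda(x)$ a.e. and $\int_\Omega\sigma:\varepsilon(v)\,dx=tb(v)$ for all $v\in V$. In that case $t\le\ell_c(\lambda)$, by (2.2).

**Remark 1.** (EP interpretation.) Formula (2.3) is the kinematic definition of the limit load, as in [8]. In [10], the limit load is defined statically, through square integrable stresses. The static value lies between the supremum of the carried factors and $\ell_c(\lambda)$. The two definitions therefore agree for the cohesions of Theorems 4.2(c) and 5.1. For a general study of this duality, see [9].

The field $v_0(x)=x_de_d$ belongs to $V$ and satisfies $\operatorname{div}v_0=|\varepsilon(v_0)|_1=1$. Hence every Lipschitz field $v\in V$ can be made admissible:
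$$v+\frac{\|q_{s_\lambda}(\varepsilon(v))\|_\infty}{1-s_\lambda}\,v_0\in\mathcal C_\lambda.\tag{2.4}$$

**Lemma 2.1.** *Let $t,K\ge0$ and suppose that*
$$tb(v)\le\mathcal D(v)+K\int_\Omega q_{s_\lambda}(\varepsilon(v))\,dx\quad\text{for all }v\in V.\tag{2.5}$$
*Then $t$ is carried at $\lambda$.*

*Proof.* The functional $E\mapsto\int_\Omega[H\operatorname{tr}E+Kq_{s_\lambda}(E)]\,dx$ is sublinear and continuous on the space of integrable symmetric matrix fields. By (2.1) and (2.5), the linear functional $\varepsilon(v)\mapsto tb(v)$ is well defined on $\varepsilon(V)$ and dominated by it. The Hahn–Banach theorem gives a dominated extension, which is represented by some $\sigma\in L^\infty$.

Test the domination with constant matrices multiplied by indicator functions. It follows that, for a.e. $x$,
$$\sigma(x):E\le H(x)\operatorname{tr}E+Kq_{s_\lambda}(E)\quad\text{for all }E.$$
The right-hand side does not exceed the support function (2.2). Since $M_\lambda(x)$ is closed and convex, $\sigma(x)\in M_\lambda(x)$. ∎

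**Lemma 2.2.** *There are linear maps $S_\delta:V\to V\cap C^\infty(\overline\Omega;\mathbb R^d)$, $0<\delta\le1$, such that $S_\delta v\to v$ in $H^1$ as $\delta\to0$, and the following estimates hold.*

(a) *$\|q_s(\varepsilon(S_\delta v))\|_\infty\le C_\delta\int_\Omega q_s(\varepsilon(v))\,dx$. In particular, $S_\delta\mathcal C_\lambda\subset\mathcal C_\lambda$.*

(b) *$|b(S_\delta v)-b(v)|\le C\delta\int_\Omega|\varepsilon(v)|_1\,dx$.*

(c) *If $c\in C(\overline\Omega)$, then $\mathcal D(S_\delta v)\le\int_\Omega(H+\omega(\delta))(\operatorname{div}v)^+dx$, where $\omega(\delta)$ is independent of $v$ and tends to zero with $\delta$.*

*Proof.* Extend $g$ and $v$ by repeated reflection in the vertical faces, with the normal component of $v$ odd and the other components even. Extend $v$ by zero to $x_d<0$. The boundary conditions ensure that the extended field is locally $H^1$ in $\{x_d<g(x')\}$.

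Choose a smooth kernel $J\ge0$ of integral one, even in each horizontal variable and supported in $\{|y|<1,\ y_d>\operatorname{Lip}(g)|y'|\}$. Set
$$S_\delta v(x)=(J_\delta*v)(x)=\int J(y)\,v(x-\delta y)\,dy.$$
For $x\in\overline\Omega$, the points $x-\delta y$ lie strictly below the graph of $g$. Thus $S_\delta v$ is smooth, $\varepsilon(S_\delta v)=J_\delta*\varepsilon(v)$, and $S_\delta v\to v$ in $H^1$. The support and the symmetries of $J$ preserve the boundary conditions. Reflections do not change $q_s$, so Jensen's inequality gives (a).

Let $f\in L^1(\Omega)$ be extended evenly across the vertical faces and by zero to $x_d\notin(0,g(x'))$. If $\Phi\in C(\mathbb R^d)$ is even across the same planes, Fubini's theorem on a period cell gives
$$\int_{Q\times\mathbb R}\Phi\,(J_\delta*f)\,dx=\int_\Omega f(x)\int J(y)\Phi(x+\delta y)\,dy\,dx.$$
For (b), take $f=\varepsilon_{dd}(v)$ and the Lipschitz function $\Phi=(g(x')-x_d)^+$. The integrand on the left then vanishes outside $\Omega$, and (2.1) applies. For (c), take $f=(\operatorname{div}v)^+$ and let $\Phi$ be a nonnegative, uniformly continuous extension of $H$ with the required symmetries. ∎

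## 3. A local construction with a threshold friction angle

We now build a piece of material that fails at a nearly constant load for friction angles below a chosen threshold, and is much stronger above it.

Let $\nu=\sin\theta\,e_0+\cos\theta\,e_d$ be the outer normal at $x_0$, where $e_0$ is the horizontal unit vector pointing downhill. Let $B_r$ be the open ball of radius $r$ about the origin. In this section we work in the reference half-ball $U$, with
$$U=\{x\in B_1\ |\ x\cdot\nu<0\},\qquad z=-\frac{x\cdot\nu}{\cos\theta},\qquad\beta(v)=-\gamma\int_Uz\,\varepsilon_{dd}(v)\,dx.$$
If $v$ vanishes near $\partial B_1$, then $\beta(v)=-\gamma\int_Uv_d\,dx$.

We write $a\odot m=\frac12(a\otimes m+m\otimes a)$. This matrix has trace $a\cdot m$, and $|a\odot m|_1=|a||m|$.

**Lemma 3.1.** *Let $0<s_*<\sin\theta$, $s_*<s_+<1$ and $\eta>0$. There exist a nonnegative $h\in C_c^\infty(B_2)$, positive on $\overline B_1$, and a number $N>0$ with the following properties.*

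(i) *Some $w\in C^\infty(\overline U;\mathbb R^d)$ vanishing outside $B_{1/2}$ satisfies*
$$q_{s_*}(\varepsilon(w))=0\ \text{ in }U,\qquad\beta(w)>0,\qquad\int_Uh\operatorname{div}w\,dx\le\beta(w).$$

(ii) *For all $v\in H^1(U;\mathbb R^d)$,*
$$\beta(v)\le\int_Uh\,\big[\operatorname{div}v+\eta|\varepsilon(v)|_1+Nq_0(\varepsilon(v))\big]\,dx.$$

(iii) *For all $v\in H^1(U;\mathbb R^d)$,*
$$\beta(v)\le\int_Uh\,\big[\eta|\varepsilon(v)|_1+Nq_{s_+}(\varepsilon(v))\big]\,dx.$$

The proof occupies the next two subsections. We construct smooth positive functions $h_n$ satisfying (i), and show that (ii) and (iii) hold for $h=h_n$ and $N=n$ when $n$ is large. A cutoff equal to one on $\overline B_1$ then provides the compact support.

### 3.1. The weights and the failure mechanism

Fix $G\in C^\infty(\mathbb R)$ with $G=0$ on $(-\infty,0]$, $G'>0$ on $(0,1)$ and $G=1$ on $[1,\infty)$.

*A correcting field.* Let $\rho(x)=x\cdot\nu+\frac{1-s_*}8\left(\frac1{16}-|x|^2\right)$. In $\overline U$ we have $|\nabla\rho-\nu|\le(1-s_*)/4$, and hence
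$$\nu\cdot\nabla\rho-s_*|\nabla\rho|\ge(1-s_*)/2.$$
The field $G(\rho)\nu$ vanishes in $\overline U\setminus B_{1/4}$. Its strain is $G'(\rho)\,\nu\odot\nabla\rho$, and $G'(\rho(0))>0$. Thus a positive multiple $u$ of this field satisfies, for some $r_0\in(0,1/4)$,
$$\operatorname{div}u-s_*|\varepsilon(u)|_1\ge0\ \text{ in }U,\qquad\operatorname{div}u-s_*|\varepsilon(u)|_1\ge1\ \text{ in }U\cap B_{r_0}.\tag{3.1}$$

*A conical block.* Put
$$\phi_*=\arcsin s_*,\qquad\vartheta=\tfrac12(\theta-\phi_*)>0,\qquad a=\cos\vartheta\,e_0-\sin\vartheta\,e_d.$$
Given $x_P\in U$, use coordinates $x=x_P+\tau a+y$ with $y\perp a$, and define
$$\zeta=\tau-|y|\cot\phi_*,\qquad P=\{\zeta>0\},\qquad\Gamma=\{\zeta=0\}\cap U.$$
The angle between $a$ and $\nu$ is $\pi/2-\phi_*-\vartheta$, and the cone $P$ has half-angle $\phi_*$. Therefore $(x-x_P)\cdot\nu\ge|x-x_P|\sin\vartheta$ on $\overline P$. We can thus fix $x_P$ so close to the origin that
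$$\overline P\cap\{x\cdot\nu\le0\}\subset B_{r_0}.$$
The inner unit normal $n_\Gamma$ of $P$ satisfies $a\cdot n_\Gamma=s_*$. Set
$$A=s_*\mathcal H^{d-1}(\Gamma),\qquad W=\gamma\sin\vartheta\,|P\cap U|,\qquad\kappa=\frac W{(1+\eta/2)A}.\tag{3.2}$$

For $\mu>0$, consider the smooth function
$$f_\mu=G\Big(\mu^{-1}\big(\tau-\sqrt{\mu^2+|y|^2}\,\cot\phi_*\big)\Big).$$
It is supported in $P$, its gradient is supported in $\{0\le\zeta\le(1+\cot\phi_*)\mu\}$, and $a\cdot\nabla f_\mu\ge s_*|\nabla f_\mu|$. As $\mu\to0$, it converges pointwise and boundedly to the indicator of $P$. Hence $\beta(f_\mu a)\to W$.

The divergence theorem, applied first in $U$ and then in $P\cap U$, gives
$$\int_U\operatorname{div}(f_\mu a)\,dx\to(a\cdot\nu)\,\mathcal H^{d-1}\big(P\cap\{x\cdot\nu=0\}\big)=A.$$
Since $\kappa A<W$, for every $n\in\mathbb N$ we can choose $f=f_\mu$ such that
$$\operatorname{supp}\nabla f\subset\{0\le\zeta\le1/n\},\qquad0\le\kappa\int_U\operatorname{div}(fa)\,dx<\beta(fa).\tag{3.3}$$

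*Two thin layers.* Fix $0<\tau_1<\tau_2$, independent of $n$, so small that the discs $\{\tau=\tau_i,\ |y|\le3\tau_i\tan\phi_*\}$ lie in $U$. Choose smooth functions $\psi_\delta(\tau)$ and $\omega_n(x)$ with values in $[0,1]$ such that

- $\psi_\delta=1$ where $\min_i|\tau-\tau_i|\le\delta$, and $\psi_\delta=0$ where $\min_i|\tau-\tau_i|\ge2\delta$;
- $\omega_n=0$ where $|\zeta|\le1/n$, and $\omega_n=1$ where $|\zeta|\ge2/n$.

Define
$$h_n=\kappa+n\,\omega_n+\frac n\delta\,\psi_\delta(\tau),\tag{3.4}$$
where $\delta=\delta_n\le1/n$ remains to be chosen.

Let $R(\tau)=\int_{-\infty}^\tau\psi_{2\delta}$. Then $0\le R\le16\delta$ and $0\le R'\le1$, with $R'=1$ on the support of $\psi_\delta$. Put $C_f=32\max_{\overline U}|\nabla^2f|_1$ and
$$w=fa-R(\tau)\nabla f+C_f\delta\,u.$$
This field vanishes in $\overline U\setminus B_{1/2}$, and
$$\varepsilon(w)=(1-R')\,a\odot\nabla f-R\,\nabla^2f+C_f\delta\,\varepsilon(u).\tag{3.5}$$

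The function $E\mapsto\operatorname{tr}E-s_*|E|_1$ is superadditive. It is nonnegative on the first term of (3.5). On the second term it is at least $-C_f\delta$ in $U\cap B_{r_0}$ and zero in the rest of $U$. By (3.1), the third term compensates for this. Therefore $q_{s_*}(\varepsilon(w))=0$ in $U$.

Keep $n$ and $f$ fixed and let $\delta\to0$. Then $\varepsilon(w)\to\varepsilon(fa)$ in $L^1(U)$. The part of $U$ where $\psi_\delta(\tau)\ne0$ has measure $O(\delta)$, and there $\varepsilon(w)=O(\delta)$ because $R'=1$. So the last term of (3.4) contributes only $O(\delta)$ to $\int_Uh_n\operatorname{div}w\,dx$. Since $\omega_n\nabla f=0$, we obtain
$$\int_Uh_n\operatorname{div}w\,dx\to\kappa\int_U\operatorname{div}(fa)\,dx,\qquad\beta(w)\to\beta(fa).$$
By (3.3), property (i) holds for a sufficiently small $\delta=\delta_n$, which we now fix.

### 3.2. The lower estimates

Suppose that one of (ii) and (iii) fails for $h=h_n$ and $N=n$ along a sequence $n\to\infty$. Put $s=0$ if it is (ii), and $s=s_+$ if it is (iii). A violating field $v_n$ has nonzero strain, so we may normalize it by
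$$\int_Uh_n|\varepsilon(v_n)|_1\,dx=1.\tag{3.6}$$
Since $h_n\ge\kappa$, the strains are bounded in $L^1(U)$, and $\beta(v_n)$ is bounded. The violated inequality then yields
$$\int_Uh_n\,q_s(\varepsilon(v_n))\,dx\to0.\tag{3.7}$$

*Step 1: the limit is a rigid motion of the block.* We use the compactness theorem for fields of bounded deformation [11, Chapter II] in its local form. If the strains of a sequence of fields are bounded in $L^1$ on a connected open set, then, after subtraction of infinitesimal rigid motions, a subsequence converges in $L^1_{\rm loc}$. Thus we may assume that $v_n\to v$ in $L^1_{\rm loc}(U)$ and that $\varepsilon(v_n)\to\varepsilon(v)$ weakly\* as measures on $U$.

By (3.4) and (3.6),
$$\int_Z|\varepsilon(v_n)|_1\,dx\to0\quad\text{for every compact }Z\subset\overline U\setminus\partial P.\tag{3.8}$$
Hence $v$ is a rigid motion on each component of $U\setminus\Gamma$.

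The set $P\cap U$ is convex. The set $U\setminus\overline P$ is connected, because motion in the direction $-a$ decreases both $\zeta$ and $x\cdot\nu$ and leads into the connected set $U\setminus\overline B_{1/2}$. After subtracting one more rigid motion, we have $v=0$ in $U\setminus\overline P$ and $v=r$ in $P\cap U$, where $r$ is rigid.

*Step 2: the layers force a translation along $a$.* Fix $i\in\{1,2\}$, a unit vector $e\perp a$ and a point $x^1\in P$ with $\tau(x^1)=\tau_i$. By the choice of $\tau_i$, we have $x^1\in U$, and the point $x^0=x^1-2\tau_i\tan\phi_*\,e$ lies in $U\setminus\overline P$.

Take an even function $\varphi\in C_c^\infty(a^\perp)$ with $\varphi\ge0$ and integral one. For $l=0,1$ and $|\tau'|\le\tau_0$, define
$$m_n^l(\tau')=\int_{a^\perp}\varphi(y)\,e\cdot v_n(x^l+\tau'a+y)\,dy.$$
Here $\tau_0>0$ and the support of $\varphi$ are so small that the two cylinders involved are compactly contained in $U\setminus\overline P$ and $P\cap U$, respectively.

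The identity $\partial_a(e\cdot v_n)=2a\cdot\varepsilon(v_n)e-\partial_e(a\cdot v_n)$ gives
$$(m_n^l)'=\int_{a^\perp}\big[2\varphi\,a\cdot\varepsilon(v_n)e+(\partial_e\varphi)\,a\cdot v_n\big]\,dy.$$
By (3.8) and the convergence of $v_n$, the functions $m_n^l$ converge in $W^{1,1}(-\tau_0,\tau_0)$, and hence uniformly. Their limits are $m^0=0$ and $m^1(\tau')=e\cdot r(x^1+\tau'a)$.

On the other hand, $\partial_e(e\cdot v_n)=e\cdot\varepsilon(v_n)e$. Integrate this along the segments of direction $e$ that join the two cylinders. They lie in $U$ by convexity. With a constant $C$ independent of $n$, we get
$$\frac1{2\delta_n}\int_{-\delta_n}^{\delta_n}|m_n^1-m_n^0|\,d\tau'\le\frac C{\delta_n}\int_{U\cap\{|\tau-\tau_i|\le\delta_n\}}|\varepsilon(v_n)|_1\,dx\le\frac Cn.$$
The last inequality uses (3.4) and (3.6). Letting $n\to\infty$ gives $e\cdot r(x^1)=0$.

The affine function $e\cdot r$ therefore vanishes on open pieces of two distinct parallel hyperplanes, so it vanishes identically. This holds for every $e\perp a$. Hence $r=\alpha a$ for a scalar function $\alpha$, which is constant because $a\odot\nabla\alpha=0$. Consequently,
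$$\varepsilon(v)=\alpha\,(a\odot n_\Gamma)\,\mathcal H^{d-1}|_\Gamma.\tag{3.9}$$

*Step 3: passage to the limit.* The function $z$ vanishes on the flat part of $\partial U$. By (3.8), no strain accumulates near the spherical part. Thus (3.9) and the divergence theorem give
$$\beta(v_n)\to-\gamma\alpha\,(a\cdot e_d)\int_\Gamma z\,n_\Gamma\cdot e_d\,d\mathcal H^{d-1}=\alpha W.$$

Suppose that (ii) fails. By (3.9), $\liminf\int_U(\operatorname{div}v_n)^+dx\ge\alpha A$. Note that $q_0(\varepsilon(v_n))$ is the negative part of $\operatorname{div}v_n$. Using (3.6), (3.7) and $h_n\ge\kappa$, we find
$$1\ge\liminf_{n\to\infty}\int_Uh_n\operatorname{div}v_n\,dx\ge\kappa\alpha A.$$
The violated inequality gives $\alpha W\ge\kappa\alpha A+\eta$. But (3.2) gives $\alpha W=(1+\eta/2)\kappa\alpha A\le\kappa\alpha A+\eta/2$, a contradiction.

Suppose that (iii) fails. Then $\alpha W\ge\eta$, so $\alpha>0$. Let $0\le\chi\in C_c(U)$ be positive somewhere on $\Gamma$. Lower semicontinuity of the total variation, (3.7) and (3.9) give
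$$s_+\alpha\int_\Gamma\chi\,d\mathcal H^{d-1}\le\liminf_{n\to\infty}\int_U\chi\,s_+|\varepsilon(v_n)|_1\,dx\le\lim_{n\to\infty}\int_U\chi\operatorname{div}v_n\,dx=s_*\alpha\int_\Gamma\chi\,d\mathcal H^{d-1}.$$
This contradicts $s_+>s_*$ and completes the proof of Lemma 3.1. ∎

**Remark 2.** (EP interpretation.) The weight (3.4) describes a strong conical block, separated from strong surroundings by a weak joint and crossed by two thin layers. The layers bend easily but hardly stretch, so the block can move only along its axis. If $\phi_\lambda<\phi_*$, this motion opens the joint at the apex of the Mohr–Coulomb pyramid, and strength reduction does not move the apex. If $\phi_\lambda>\phi_*$, the cone is self-locking.

## 4. Characterization of the function $\ell$

Let $\mathcal L$ be the set of nonincreasing functions $L:[\lambda_0,\infty)\to[0,\infty)$ that are left-continuous on $(\lambda_0,\infty)$ and satisfy $\sup_{\lambda\ge\lambda_0}\lambda L(\lambda)<\infty$.

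Each copy of the local construction imposes one upper bound on $\ell_c$. The next lemma places countably many copies on the face without violating a prescribed lower bound.

**Lemma 4.1.** *Let $L\in\mathcal L$, and let $(\lambda_k,t_k)$, $k=1,2,\dots$, be finitely or countably many pairs with $\lambda_k\ge\lambda_0$ and $t_k>L(\lambda_k)$. There is a cohesion $c$ such that $L(\lambda)$ is carried at every $\lambda\ge\lambda_0$ and $\ell_c(\lambda_k)\le t_k$ for all $k$.*

*For a finite family, $c$ is smooth and positive on $\overline\Omega$. For an infinite family, $c$ is smooth and positive on $\overline\Omega\setminus\{x_0\}$, vanishes at $x_0$, and belongs to $C^{0,\alpha}(\overline\Omega)$ for every $\alpha\in(0,1)$.*

*Proof.* *Construction.* Choose $M>0$ with $L(\lambda)\le Ms_\lambda$ for all $\lambda\ge\lambda_0$. By monotonicity and left-continuity, there are $\lambda_k'\in(0,\lambda_k)$ and $\eta_k>0$ such that
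$$L(\lambda)+\eta_kM\le t_k\quad\text{for all }\lambda\ge\max\{\lambda_0,\lambda_k'\}.\tag{4.1}$$
In particular, $\eta_kM\le t_k$. Let $\hat h_k$, $N_k$ and $\hat w_k$ be given by Lemma 3.1 for $s_*=s_{\lambda_k}$, $s_+=s_{\lambda_k'}$ and $\eta=\eta_k$.

Take $r_1\le1$ so small that $\Omega\cap(x_0+B_{7r_1})=x_0+7r_1U$, and take radii $r_{k+1}\le r_k/4$. In the infinite case, require in addition that
$$(t_k+N_k)\,\|\hat h_k\|_{C^1}\,r_k^{1/k}\le2^{-k}.\tag{4.2}$$
Choose points $x_k$ on the planar face with $|x_k-x_0|=4r_k$. The balls $x_k+B_{2r_k}$ are disjoint.

Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Writing $\hat x=(x-x_k)/r_k$, set
$$U_k=x_k+r_kU,\qquad h_k(x)=r_k\hat h_k(\hat x),\qquad w_k(x)=\hat w_k(\hat x),\qquad\chi_k(x)=\chi(\hat x),$$
where $w_k$ is extended by zero to $\Omega$. Both $z$ and $h_k$ scale with $r_k$. Therefore (i)–(iii) hold in $U_k$ for $h_k$ and $\beta_k(v)=-\gamma\int_{U_k}z\,\varepsilon_{dd}(v)\,dx$.

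Let $H_0$ be a positive constant in the finite case, and a positive multiple of $|x-x_0|$ in the infinite case. Take it so large that $H_0\ge\gamma Mz$ in $\Omega$. This is possible because $z$ is Lipschitz and $z(x_0)=0$. Define
$$H=\Big(1-\sum_k\chi_k\Big)H_0+\sum_kt_kh_k,\qquad c=H\tan\phi.\tag{4.3}$$

*Regularity.* The stated smoothness and positivity follow from (4.3), since the balls accumulate only at $x_0$. In the infinite case $H(x_0)=0$. The first term of (4.3) is Lipschitz, because $H_0=O(r_k)$ on the support of $\chi_k$. Moreover,
$$\|t_kh_k\|_{C^{0,\alpha}}\le3t_k\|\hat h_k\|_{C^1}r_k^{1-\alpha}.$$
By (4.2), the last series in (4.3) converges in every $C^{0,\alpha}$ with $\alpha<1$, and $\sup_kN_k\|h_k\|_\infty<\infty$.

*Upper bounds.* We have $w_k\in\mathcal C_{\lambda_k}$ and $b(w_k)=\beta_k(w_k)>0$. On the support of $w_k$, $H=t_kh_k$. Property (i) gives $\mathcal D(w_k)\le t_kb(w_k)$, so $\ell_c(\lambda_k)\le t_k$.

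*Lower bound.* Fix $\lambda\ge\lambda_0$ and $v\in V$. Write
$$t=L(\lambda),\qquad q=q_{s_\lambda}(\varepsilon(v)),\qquad m=\operatorname{div}v+q=\max\{\operatorname{div}v,\ s_\lambda|\varepsilon(v)|_1\}\ge0.$$
Then $t|\varepsilon(v)|_1\le Mm$. Outside $\bigcup_kU_k$ we have $H\ge H_0$, and hence
$$-t\gamma z\,\varepsilon_{dd}(v)\le\gamma Mz\,m\le Hm.$$

In $U_k$ we have $H\ge t_kh_k$. If $\lambda\ge\lambda_k'$, then (ii), the inequality $q_0\le q_{s_\lambda}$ and (4.1) give
$$t\beta_k(v)\le\int_{U_k}h_k\big[(t+\eta_kM)m+tN_kq\big]dx\le\int_{U_k}\big[Hm+tN_kh_kq\big]dx.$$
If $\lambda<\lambda_k'$, then $q_{s_{\lambda_k'}}\le q_{s_\lambda}$. In this case (iii) and $\eta_kM\le t_k$ give
$$t\beta_k(v)\le\int_{U_k}h_k\big[\eta_kMm+tN_kq\big]dx\le\int_{U_k}\big[Hm+tN_kh_kq\big]dx.$$
Sum these estimates and use (2.1). The result is (2.5) with $K=\|H\|_\infty+t\sup_kN_k\|h_k\|_\infty$. By Lemma 2.1, $t$ is carried at $\lambda$. ∎

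We can now prove the main result.

**Theorem 4.2.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold. For a function $L:[\lambda_0,\infty)\to[0,\infty]$, the following are equivalent.*

(a) *$L=\ell_c$ for some nonnegative $c\in L^\infty(\Omega)$.*

(b) *$L$ is nonincreasing, it is left-continuous on $(\lambda_0,\infty)$, and $\sup_{\lambda\ge\lambda_0}\lambda L(\lambda)<\infty$.*

(c) *$L=\ell_c$ for some $c\in\bigcap_{0<\alpha<1}C^{0,\alpha}(\overline\Omega)$ that vanishes at $x_0$ and is smooth and positive on $\overline\Omega\setminus\{x_0\}$. For this $c$, the factor $L(\lambda)$ is carried at every $\lambda\ge\lambda_0$.*

*Proof.* $(a)\Rightarrow(b)$. The cones $\mathcal C_\lambda$ increase with $\lambda$, so $\ell_c$ is nonincreasing. A rescaled copy of the field in Lemma 3.1(i), with $s_*=s_{\lambda_0}$, shows that $\ell_c(\lambda_0)<\infty$.

By Lemma 2.2, the infimum in (2.3) may be taken over smooth fields. If $v\in\mathcal C_\lambda$ is smooth, then $\|q_{s_{\lambda'}}(\varepsilon(v))\|_\infty\to0$ as $\lambda'\uparrow\lambda$. The correction (2.4) gives $\limsup_{\lambda'\uparrow\lambda}\ell_c(\lambda')\le\ell_c(\lambda)$. Together with monotonicity, this is left-continuity.

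For the growth bound, take a smooth function $\Phi\ge0$ supported in a small ball about $x_0$, with $\Phi(x_0)>0$. The field $v=(\partial_d\Phi)e_0-(\partial_{e_0}\Phi)e_d$ belongs to $V$ and is divergence free. It satisfies
$$b(v)=\gamma\sin\theta\int_{\partial\Omega}\Phi\,d\mathcal H^{d-1}>0.$$
As $\lambda\to\infty$, the coefficient of $v_0$ in (2.4) is $O(s_\lambda)$. The corrected field has dissipation $O(s_\lambda)$, and its work tends to $b(v)$. Hence $\ell_c(\lambda)=O(1/\lambda)$.

$(b)\Rightarrow(c)$. Apply Lemma 4.1 to all pairs $(\lambda_k,t_k)$ in which $\lambda_k\ge\lambda_0$ is rational or equal to $\lambda_0$, and $t_k>L(\lambda_k)$ is rational. Then $\ell_c\ge L$ everywhere, with equality at each $\lambda_k$. For any $\lambda>\lambda_0$, let rational numbers $\lambda'$ increase to $\lambda$. We obtain
$$\ell_c(\lambda)\le\ell_c(\lambda')=L(\lambda')\to L(\lambda).$$

$(c)\Rightarrow(a)$. Such a cohesion is bounded and nonnegative. ∎

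**Example 1.** Fix $\Lambda>\lambda_0$. Let $L=2$ on $[\lambda_0,\Lambda]$ and $L(\lambda)=\Lambda/(2\lambda)$ for $\lambda>\Lambda$. The resulting slope carries twice its weight at $\lambda=\Lambda$, and less than half of its weight at every larger $\lambda$. The equation $\ell_c(\lambda)=1$ has no solution.

Other choices of $L$ give a whole interval of solutions, a jump at every rational point of $(\lambda_0,\infty)$, or a Cantor staircase. The jumps occur between finite positive values, in contrast with the elementary case $c\equiv0$, where $\ell_c$ can take only the values $0$ and $+\infty$.

**Remark 3.** Lemma 4.1 does not use the rectangular shape of $Q$. It also remains valid if the vertical faces are clamped, because the fields $w_k$ vanish there.

In the clamped variant, the restriction on $\lambda_0$ in $(\mathcal G_2)$ cannot be relaxed. Indeed, let $g$ be affine, and let $T$ be the orthogonal reflection that maps $\nu$ to $-e_0$. Then $(I+\sin\theta\,T)\nabla z=-e_d$, so
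$$b(v)=-\gamma\int_\Omega z\,(I+\sin\theta\,T):\varepsilon(v)\,dx.$$
If $\lambda\le\tan\phi/\tan\theta$, the right-hand side is nonpositive on $\mathcal C_\lambda$. Hence $\ell_c(\lambda)=+\infty$ for every cohesion.

## 5. Positive cohesion and finite element models

### 5.1. Continuity

Among continuous cohesions, the zero in Theorem 4.2(c) cannot be avoided if $L$ has a jump.

**Theorem 5.1.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold, and let $c\in C(\overline\Omega)$ be positive on $\overline\Omega$. Then $\ell_c$ is continuous on $[\lambda_0,\infty)$, and every $t\in[0,\ell_c(\lambda))$ is carried at $\lambda$.*

*Proof.* Fix $\lambda\ge\lambda_0$ and $0<t<\ell_c(\lambda)$. We claim that, for some $n$, inequality (2.5) holds with $K=n$ and with $\lambda+1/n$ in place of $\lambda$. By Lemma 2.1, $t$ is then carried at $\lambda+1/n$, and hence also at $\lambda$. This gives right-continuity of $\ell_c$, and Theorem 4.2 gives left-continuity.

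If the claim is false, there are $v_n\in V$ with
$$\int_\Omega|\varepsilon(v_n)|_1\,dx=1,\qquad tb(v_n)>\mathcal D(v_n)+n\int_\Omega q_{s_{\lambda+1/n}}(\varepsilon(v_n))\,dx.$$
The numbers $b(v_n)$ and $\mathcal D(v_n)$ are bounded, so along a subsequence they converge to some $\bar b$ and $\bar{\mathcal D}$. The last integral tends to zero, and therefore so does $\int_\Omega q_{s_\lambda}(\varepsilon(v_n))\,dx$. It follows that
$$t\bar b\ge\bar{\mathcal D}\ge s_\lambda\min H>0.$$

Fix $\delta$. By Lemma 2.2(a) and (2.4), there are fields $u_n=S_\delta v_n+o(1)v_0$ in $\mathcal C_\lambda$. They satisfy $\ell_c(\lambda)b(u_n)\le\mathcal D(u_n)$. Use Lemma 2.2(b) and (c), together with
$$(\operatorname{div}v_n)^+\le\operatorname{div}v_n+q_{s_\lambda}(\varepsilon(v_n)).$$
In the limit $n\to\infty$, we get $\ell_c(\lambda)(\bar b-C\delta)\le\bar{\mathcal D}+\omega(\delta)$. Letting $\delta\to0$ gives $\ell_c(\lambda)\bar b\le t\bar b$, a contradiction. ∎

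### 5.2. Prescribing finitely many values

For the discrete statements we need one more assumption.

- $(\mathcal G_3)$ *$V_j\subset V$, $j\in\mathbb N$, are finite-dimensional spaces of Lipschitz fields containing $v_0$. Every $v\in V\cap C^\infty(\overline\Omega;\mathbb R^d)$ is the $W^{1,\infty}$-limit of a sequence $v_j\in V_j$.*

If $g$ is piecewise affine, this holds for Lagrange elements of any fixed degree on shape-regular simplicial meshes whose size tends to zero.

Let $\ell_{c,j}$ be defined by (2.3), with $\mathcal C_\lambda\cap V_j$ in place of $\mathcal C_\lambda$. Then $\ell_{c,j}\ge\ell_c$. By Lemma 2.2 and (2.4), $\ell_{c,j}\to\ell_c$ pointwise.

**Remark 4.** (EP interpretation.) With positive cohesion and exact integration, the discretized EP problem is the algebraic problem considered in [8]. Its plastic dissipation is the integral of (2.2). Thus $\ell_{c,j}$ is the value of the LA problem in [8, Section 5.3].

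**Theorem 5.2.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold. Let $\lambda_0\le\lambda_1<\dots<\lambda_m$ and $y_1>\dots>y_m>0$. There is a positive $c\in C^\infty(\overline\Omega)$ such that*
$$\ell_c(\lambda_k)=y_k,\qquad k=1,\dots,m.$$
*If $(\mathcal G_3)$ holds, then for every sufficiently large $j$ there is a positive $c_j\in C^\infty(\overline\Omega)$ such that $\ell_{c_j,j}(\lambda_k)=y_k$ for all $k$.*

*Proof.* Choose $\xi>0$ such that $2\xi$ is smaller than $y_m$ and than all differences $y_k-y_{k+1}$. For $\mathbf t=(t_1,\dots,t_m)$ in the cube $Y=\prod_k[y_k-\xi,y_k+\xi]$, define
$$L_{\mathbf t}(\lambda)=\begin{cases}t_1-\xi,&\lambda_0\le\lambda\le\lambda_1,\\t_k-\xi,&\lambda_{k-1}<\lambda\le\lambda_k,\quad k=2,\dots,m,\\0,&\lambda>\lambda_m.\end{cases}$$
Then $L_{\mathbf t}\in\mathcal L$. Apply the construction of Lemma 4.1 to $L_{\mathbf t}$ and the pairs $(\lambda_k,t_k)$.

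One constant $M$ works for all $\mathbf t\in Y$. Condition (4.1) holds with $\eta_k=\xi/M$, any $\lambda_1'\in(0,\lambda_1)$ and any $\lambda_k'\in(\lambda_{k-1},\lambda_k)$ for $k\ge2$. So $h_k$, $w_k$, $\chi_k$ and $H_0$ can be chosen independently of $\mathbf t$. Formula (4.3) then defines smooth positive cohesions $c(\mathbf t)$, affine in $\mathbf t$. The numbers $F_k(\mathbf t)=\ell_{c(\mathbf t)}(\lambda_k)$ satisfy
$$t_k-\xi\le F_k(\mathbf t)\le t_k,\qquad\mathbf t\in Y.\tag{5.1}$$

Formula (4.3) makes sense for all $\mathbf t\in(0,\infty)^m$. On this open set, $F_k$ is a finite-valued infimum of affine functions. It is therefore concave and continuous. By (5.1), the map $\mathbf t\mapsto\mathbf y+\mathbf t-F(\mathbf t)$ sends $Y$ into itself. Brouwer's theorem gives a fixed point, and there $F(\mathbf t)=\mathbf y$.

In the discrete case, the lower bound in (5.1) persists because $V_j\subset V$. By $(\mathcal G_3)$ and (2.4), each $w_k$ is the $W^{1,\infty}$-limit of fields in $\mathcal C_{\lambda_k}\cap V_j$. The cohesions $c(\mathbf t)$, $\mathbf t\in Y$, are uniformly bounded. Hence, for large $j$,
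$$\ell_{c(\mathbf t),j}(\lambda_k)\le t_k+\xi\quad\text{for all }\mathbf t\in Y\text{ and all }k.$$
The same fixed point argument applies. ∎

**Corollary 5.3.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold. The closure of $\{\ell_c\ |\ c\in C^\infty(\overline\Omega),\ \min c>0\}$ in the uniform norm on $[\lambda_0,\infty)$ is the set of all continuous nonincreasing functions that tend to zero at infinity.*

*Proof.* One inclusion follows from Theorems 4.2 and 5.1. Conversely, let $L$ be such a function and let $\xi>0$. Choose nodes $\lambda_0=\lambda_1<\dots<\lambda_m$ with $L(\lambda_k)-L(\lambda_{k+1})\le\xi$ and $L(\lambda_m)\le\xi$. Apply Theorem 5.2 with $y_k=L(\lambda_k)+\xi/k$. Monotonicity gives $|\ell_c-L|\le2\xi$. ∎

### 5.3. Factors of safety and iterative limit analysis

If $\ell_c(\lambda_0)>1$, put $\lambda^*=\sup\{\lambda\ge\lambda_0\ |\ \ell_c(\lambda)\ge1\}$. If $\lambda_0\le1$, put $t^*=\ell_c(1)$. The discrete FoS are defined in the same way from $\ell_{c,j}$.

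**Corollary 5.4.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold with $\lambda_0\le1$. For all $T>1$, $\Lambda>1$ and $\xi>0$, there is a smooth positive cohesion for which $t^*=T$ and $|\lambda^*-\Lambda|\le\xi$. Under $(\mathcal G_3)$, the same holds in $V_j$ for every sufficiently large $j$.*

*Proof.* We may assume that $\xi<\Lambda-1$. In Theorem 5.2, prescribe the values $T$, $(1+T)/2$ and $1/2$ at the points $1$, $\Lambda-\xi$ and $\Lambda+\xi$. ∎

**Example 2.** Take the angles $\phi=20^\circ$ and $\theta=31^\circ$ used in [8, Section 6]. Then $(\mathcal G_2)$ holds with $\lambda_0=0.61$. Some smooth positive cohesion gives $\lambda^*>10$ and $t^*=1.01$. This slope survives a tenfold strength reduction, but fails if its weight increases by more than one percent. Another cohesion gives $t^*=10$ and $\lambda^*<1.01$.

Finally, let $\lambda_0\le\lambda_-<\lambda_+$, and suppose it is known that $\ell_c(\lambda_-)>1>\ell_c(\lambda_+)$. By an *$n$-step method* we mean a deterministic rule that chooses $n$ points of $[\lambda_0,\infty)$ adaptively, receives the exact values of $\ell_c$ at them, and returns an estimate of $\lambda^*$. It has no other access to $c$. Bisection is such a method, with error at most $2^{-n-1}(\lambda_+-\lambda_-)$.

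**Corollary 5.5.** *Let $(\mathcal G_1)$ and $(\mathcal G_2)$ hold. For every $n$-step method and every $\xi>0$, there is a smooth positive cohesion with $\ell_c(\lambda_-)>1>\ell_c(\lambda_+)$ for which the error is at least*
$$2^{-n-1}(\lambda_+-\lambda_-)-\xi.$$
*Under $(\mathcal G_3)$, the same holds with $\ell_{c,j}$ in place of $\ell_c$ for all sufficiently large $j$, provided that the rule does not depend on $j$.*

*Proof.* We follow the usual adversary argument, cf. [5]. Start with the data $(\lambda_-,2)$ and $(\lambda_+,1/2)$. Answer each new query by a positive number different from one that keeps the data strictly decreasing. If the query lies in the current bracket of the level one, answer so that the longer of the two subintervals becomes the new bracket.

After $n$ steps, the bracket $[\mu_-,\mu_+]$ has length at least $2^{-n}(\lambda_+-\lambda_-)$. We may assume that $2\xi<\mu_+-\mu_-$. Extend the data in two ways, each time keeping them strictly decreasing: by a value below one at $\mu_-+\xi$, or by a value above one at $\mu_+-\xi$.

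Theorem 5.2 realizes both data sets. The method receives the same answers in the two cases, and so returns the same estimate. The two values of $\lambda^*$ differ by at least $\mu_+-\mu_--2\xi$, so one of the two errors is at least half of this number. ∎

## 6. Conclusion

Under $(\mathcal G_1)$ and $(\mathcal G_2)$, the results mark the limits of any theory of $\ell$ that is meant to cover slopes with variable cohesion.

1. For bounded nonnegative cohesions, monotonicity, left-continuity and boundedness of $\lambda\ell(\lambda)$ form a complete list of restrictions. Continuity and strict decrease can both fail in the continuum problem, even if the cohesion is Hölder continuous and has only one zero.
2. For positive continuous cohesions, the continuity expected in [10] holds. However, any finite strictly decreasing positive data occur, also in sufficiently fine finite element models. In particular, none of $\ell$, $1/\ell$ and $\log\ell$ needs to be convex or concave, and $\lambda\ell(\lambda)$ need not be monotone.
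3. If $\phi<\theta$, neither FoS of a stable slope bounds the other. A deterministic method that beats bisection in the worst case must use more than values of $\ell$, for example the computed stresses or mechanisms.

The constructions need large contrasts in cohesion, and this is unavoidable. If $c_-\le c\le c_+$ with positive constants $c_\pm$, then $c_-\ell_1\le\ell_c\le c_+\ell_1$, where $\ell_1$ corresponds to $c\equiv1$. We have not determined which functions occur for homogeneous slopes or under a prescribed contrast. We also leave open whether a positive continuous cohesion can produce an exact plateau, so the discrete examples are not claimed to satisfy all hypotheses of [8, Section 5.3]. By Corollary 5.3, plateaus can be approximated arbitrarily well.
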